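\documentclass{amsart}
\usepackage{amsfonts, amssymb, amsmath, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mdeg}{mdeg}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Optimal exact tests to compare contingency tables]{The degrees of the moves determine the sample size needed to compare contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many observations are needed to test whether $H$ contingency tables depart from a given log-linear model in the same way. For every model matrix, the optimal sample size against alternatives at distance $\eps$ is found up to a constant factor, for all $H$ and all small $\eps$. Its order depends only on the largest degree $d$ of a circuit, and equals $H^{1-1/(4d-1)}$ for fixed $\eps$. To test whether each table fits a unimodular model, the same exponent holds with $d$ the degree of a minimal Markov basis. The lower bounds apply to all tests and are attained by exact conditional tests. In particular, we obtain the optimal sample sizes for the three models of Bocci and Rapallo under quasi-independence and quasi-symmetry.
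\end{abstract}

\maketitle

\section{Introduction}

Stratified categorical data come as a collection of tables with the same cells: an agreement table for each pair of raters, or a mobility table for each cohort and district. As the strata multiply the tables become sparse, and chi-square approximations are no longer reliable. For $2\times2$ tables this is a classical problem, see \cite{Zelen} and \cite{LS}. For general log-linear models one turns to the exact tests of Diaconis and Sturmfels \cite{DS}.

Bocci and Rapallo \cite{BR} stack $H$ tables and derive three models from a base model. Under $M_0$ the layers share one distribution of the base model. Under $M_1$ each layer follows the base model with its own parameters. Under $M_2$ the layers may depart from the base model, but all in the same way. The matrix of $M_2$ is a higher Lawrence lifting \cite{SS}. When the base model is independence, $M_1$ is conditional independence and $M_2$ is the model of no three-way interaction. For quasi-independence and quasi-symmetry, Markov bases are given in \cite{BR} for $M_0$ and $M_1$, and for $M_2$ when $H=2$.

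A Markov basis lets us control the level of a test. It is equally important to know how many observations are needed for the test to have power, and whether conditioning increases that number. Sharp answers are known in some special cases. For a fixed distance from the null hypothesis, testing that $H$ layers of fixed size have the same distribution takes order $H^{2/3}$ observations, see \cite{CDVV} and \cite{DK}. The result closest to ours is due to Canonne, Diakonikolas, Kane and Stewart \cite{CDKS}. They found the order $H^{6/7}$ for conditional independence, together with the dependence on the distance. Kim, Neykov, Balakrishnan and Wasserman \cite{KNBW} showed that permutation tests attain it, whereas the asymptotic $\chi^2$ and $G$ tests do not. For a single table, McCormack \cite{McC} relates the least sample size that admits an unbiased test to the degree of a separating polynomial.

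Here we solve the problem for $M_0$ and $M_2$ over an arbitrary log-linear base model, and for $M_1$ under quasi-independence and quasi-symmetry. In all these cases the optimal sample size at distance $\eps$ has the order of
\begin{equation}\label{rate}
N_d(H,\eps)=\frac{\sqrt H}{\eps^2}+\min\left\{\frac{H^{1-\frac1{4d}}}{\eps},\ \frac{H^{1-\frac1{4d-1}}}{\eps^{1+\frac1{4d-1}}}\right\},
\end{equation}
and it is attained by an exact test. For $M_0$ one has $d=1$. For $M_2$, $d$ is the largest degree of a circuit of the base model. For $M_1$, $d$ is the degree of a minimal Markov basis, and for fixed $\eps$ this holds for every unimodular base model. The rate of \cite{CDKS} is the case $d=2$. Thus the degrees of the moves, which are usually read as a measure of computational cost, also measure how much data a test needs.

The main difficulty lies in $M_2$. The common interaction is unknown and may be arbitrarily strong, and the exact null distribution is not a permutation distribution. We convert the counts into coin tosses, with the two halves $m^+$ and $m^-$ of a move as heads and tails. This reduces the conditioning to a logistic model whose size does not depend on $H$, so no Markov basis of the Lawrence lifting is needed. Our use of a preliminary sample to rescale the cells is in the spirit of the flattening of \cite{DK}. The lower bounds follow the schemes of \cite{Pan} and \cite{CDKS}. What is new there is the construction of mixtures with matching moments from the lattice of moves.

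Some questions are left open. Our constants depend on the base model and are not optimized. For $M_1$ we do not determine the dependence on $\eps$ over a general unimodular model, nor the exponent over a general non-unimodular one.

Sect.~\ref{recall} collects the facts on moves that we need. The main theorem is stated in Sect.~\ref{main}. The exact test is constructed in Sect.~\ref{test}, and the lower bounds are proved in Sect.~\ref{lower}. Sect.~\ref{examples} contains examples.

\section{Moves and circuits for quasi-independence and quasi-symmetry}\label{recall}

We write $|v|$ for the $\ell_1$ norm and $\dist$ for the $\ell_1$ distance. We use the multi-index notation $v^m=\prod_k v_k^{m_k}$ and $v!=\prod_kv_k!$, and $(v)_u$ is the product of the falling factorials $v_k(v_k-1)\cdots(v_k-u_k+1)$. The letters $c,C$ denote positive constants which may change from line to line.

A \emph{model matrix} for tables with $K$ cells is an integer matrix $A$ with $K$ rows whose real column space $\im A$ contains the vector $\one$. The log-linear model is the closure of the set of probability vectors in $\exp(\im A)$. A \emph{fiber} is a nonempty set $\{f\in\mathbb N^K: A^tf=b\}$. A \emph{move} is a nonzero integer vector $m=m^+-m^-$ with $A^tm=0$, and its \emph{degree} is $|m^+|=|m^-|$. A set of moves connecting every fiber is a \emph{Markov basis}. A \emph{circuit} is a move with minimal support and coprime entries, and $A$ is \emph{unimodular} if all circuits have entries in $\{0,\pm1\}$.

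We denote by $\cdeg A$ the largest degree of a circuit, and by $\mdeg A$ the least $d$ such that the moves of degree at most $d$ form a Markov basis. We write $u\sqsubseteq v$ if each $u_k$ lies between $0$ and $v_k$. Four standard facts will be used.

\begin{itemize}
\item[(F1)] A vector $\lambda\geq0$ lies in the closure of $\exp(\im A)$ if and only if $\lambda^{m^+}=\lambda^{m^-}$ for all moves, or equivalently for all moves of a Markov basis \cite{DS}, \cite{GMS}.
\item[(F2)] (Birch's theorem, see \cite{Lau}.) For $\beta\in\mathbb R^K$ and $\lambda\geq0$ there is a unique $y$ in the closure of $\exp(\beta+\im A)$ with $A^ty=A^t\lambda$. If $\lambda$ is strictly positive, so is $y$.
\item[(F3)] Every real vector $v$ with $A^tv=0$ is a sum $\sum t_mm$ over the circuits, with $t_m\geq0$ and $t_mm\sqsubseteq v$ \cite{Roc}.
\item[(F4)] If $A$ is unimodular and $f,v\in\mathbb N^K$ satisfy $A^tv=rA^tf$ for an integer $r\geq1$, then $v$ is a sum of $r$ tables in the fiber of $f$. This is the Baum--Trotter theorem, since $\ker A^t$ is the kernel of a totally unimodular matrix \cite[Ch.~19]{Sch}.
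\end{itemize}

For $I\times I$ tables with $I\geq3$, quasi-independence requires $p_{ij}=R_iC_j$ for $i\ne j$, and quasi-symmetry requires $p_{ij}=R_iC_j\gamma_{ij}$ with $\gamma$ symmetric. Both models are unimodular. The circuits of the first are the alternating loops avoiding the diagonal. Those of the second are the skew-symmetric tables given by the cycles of the complete graph on $I$ vertices. The known minimal Markov bases, see \cite{AT} and \cite[Sect.~2]{BR}, give
\begin{equation}\label{degrees}
\mdeg A_{\rm qi}=3,\qquad \cdeg A_{\rm qi}=I,\qquad \mdeg A_{\rm qs}=\cdeg A_{\rm qs}=I .
\end{equation}

We shall measure the distance from a model one move at a time. Let $\lambda$ be strictly positive. As $x$ runs through the interval where $\lambda-xm>0$, the generalized odds ratio $(\lambda-xm)^m$ decreases strictly from $\infty$ to $0$.

\begin{definition}
For $\psi>0$, the \emph{displacement} $x_m(\lambda,\psi)$ is the number $x$ in this interval for which $(\lambda-xm)^m=\psi$.
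\end{definition}

The displacement is homogeneous of degree one in $\lambda$.

\begin{proposition}\label{error}
There is a constant $C$, depending only on $A$, such that
\[
\dist\big(\lambda,\exp(\beta+\im A)\big)\leq C\max_m|x_m(\lambda,e^{\beta\cdot m})|
\]
for all $\lambda>0$ and $\beta\in\mathbb R^K$, where $m$ runs over the circuits. For quasi-independence and $\beta=0$, the circuits of degree at most $3$ suffice.
\end{proposition}

\begin{proof}
Take $y$ from (F2) and write $\lambda-y=\sum t_mm$ as in (F3). If $t_m>0$, the vector $\lambda-t_mm$ is positive, is at least $y$ where $m$ is positive, and is at most $y$ where $m$ is negative. Hence $(\lambda-t_mm)^m\geq y^m=e^{\beta\cdot m}$, so $t_m\leq x_m(\lambda,e^{\beta\cdot m})$. This proves the first claim.

For the second claim, let $\delta$ be the largest $|x_m(\lambda,1)|$ over the loops of degree at most $3$. Relabel the categories so that $\lambda_{12}$ is the largest off-diagonal entry. If $\lambda_{12}<2\delta$ we approximate $\lambda$ by its diagonal part, so assume $\lambda_{12}\geq2\delta$. The determinant of a $2\times2$ subtable avoiding the diagonal is, up to sign, its displacement times the sum of its entries.

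For $i\geq3$ put $a_i=(\lambda_{i1},\lambda_{i2})$ and $b_i=(\lambda_{1i},\lambda_{2i})$. Let $a_r$ and $b_s$ have the largest Euclidean norms in their families. Moving $\lambda$ by at most $\delta$ along a loop of degree $3$, we obtain a positive table $\lambda'$ with
\[
\lambda'_{12}\lambda'_{r1}\lambda'_{2s}=\lambda'_{21}\lambda'_{r2}\lambda'_{1s}.
\]
So $\lambda'_{ij}=R_iC_j$ on these six cells, for some positive $R_1,R_2,R_r,C_1,C_2,C_s$. Since $\det(a_i,a_r)=O(\delta|a_r|)$, orthogonal projection gives $a_i=\theta_ia_r+O(\delta)$ with $0<\theta_i\leq1$. Put $R_i=\theta_iR_r$, and define $C_j$ in the same way from $b_j$. Then $R_iC_j=\lambda_{ij}+O(\delta)$ at all off-diagonal cells of the first two rows and columns. For distinct $i,j\geq3$, the maximality of $\lambda_{12}$ gives
\[
R_iC_j=\frac{(R_iC_2)(R_1C_j)}{R_1C_2}=\frac{\lambda_{i2}\lambda_{1j}}{\lambda_{12}}+O(\delta)=\lambda_{ij}+O(\delta).\qedhere
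\]
\end{proof}

\section{Sample sizes for the comparison of several tables}\label{main}

We observe the table $f=(f_1,\dots,f_H)$ of $N$ independent draws from a distribution $P=(P_1,\dots,P_H)$ on $HK$ cells. The masses $|P_h|$ of the layers are arbitrary.

\begin{definition}
Let $A$ be a model matrix and let $B$ be an integer matrix, both with $K$ rows. The model $M(A,B)$ is the closure of the set of distributions $P$ for which there is $\beta\in\im B$ with $P_h\in\exp(\beta+\im A)$ for all $h$. The models of \cite{BR} are
\[
M_0=M(\one,A),\qquad M_1=M(A,0),\qquad M_2=M(A,\mathbf I_K).
\]
\end{definition}

The sufficient statistic of $M=M(A,B)$ is $(A^tf_1,\dots,A^tf_H,B^t\sum_hf_h)$. Given its value, $f$ has the hypergeometric distribution, proportional to $1/f!$, for every $P\in M$.

Fix $0<\alpha\leq1/4$. A test, possibly randomized, has level $\alpha$ if it rejects with probability at most $\alpha$ for each $P\in M$. It is \emph{exact} if this holds conditionally on each value of the sufficient statistic. Let $N^*(M,\eps)$ be the least $N$ for which some test of level $\alpha$ rejects with probability at least $1-\alpha$ whenever $\dist(P,M)\geq\eps$. Let $N^{\rm ex}(M,\eps)\geq N^*(M,\eps)$ be the corresponding number for exact tests.

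\begin{theorem}\label{thm}
Let $A$ be a model matrix with at least one move. There is $\eps_0>0$ such that, for all $H\geq2$ and $0<\eps\leq\eps_0$, both $N^*(M,\eps)$ and $N^{\rm ex}(M,\eps)$ are within constant factors of
\begin{itemize}
\item[(a)] $N_1(H,\eps)$, for $M=M_0$;
\item[(b)] $N_d(H,\eps)$ with $d=\cdeg A$, for $M=M_2$;
\item[(c)] $N_3(H,\eps)$ for $M=M_1$ under quasi-independence, and $N_I(H,\eps)$ for $M=M_1$ under quasi-symmetry;
\item[(d)] $H^{1-1/(4d-1)}$ with $d=\mdeg A$, for $M=M_1$ and any unimodular $A$.
\end{itemize}
The constants depend only on $A$ and $\alpha$, and in {\rm(d)} also on $\eps$.
\end{theorem}

\begin{remark}
Randomization is only a convenience. Let $\varphi(f)$ be the rejection probability of an exact test for which both errors are at most $\alpha/2$. By Markov's inequality, $\{\varphi\geq1/2\}$ has probability at most $\alpha$ on each fiber, and at least $1-\alpha$ under the alternative. So the usual Diaconis--Sturmfels test with statistic $\varphi$ attains the same rate.
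\end{remark}

\section{An optimal exact test}\label{test}

Let $\mathcal B$ be a nonempty finite set of moves of $A$ of degree at most $d$. For strictly positive $P$ put
\[
\delta(P)=\inf_{\beta\in\im B}\ \max_{m\in\mathcal B}\ \sum_{h=1}^H|x_m(P_h,e^{\beta\cdot m})|\leq1.
\]
In this section, constants may depend on $A,B,\mathcal B,d$ and $\alpha$, but not on $H,N$ or $P$.

\begin{proposition}\label{upper}
For all $H$ and $N$ there is an exact test of $M(A,B)$ which rejects with probability at least $1-\alpha$ for every strictly positive $P$ with $\delta(P)>0$ and $N\geq CN_d(H,\delta(P))$.
\end{proposition}

\subsection{From counts to coins}

Fix $m\in\mathcal B$. Let $S^\pm$ be the support of $m^\pm$, let $S=S^+\cup S^-$, and put $\kappa=m^-!/m^+!$.

For $a\in[1,\infty)^S$ and $\tau>0$ we define a vector $z=z(a,\tau)\geq a$ with $z^m=\tau$. If $a^m\geq\tau$, replace $a_k$ by $\max(a_k,\ell)$ for all $k\in S^-$. If $a^m<\tau$, do this on $S^+$ instead. In both cases the level $\ell$ is chosen so that $z^m=\tau$, and this determines $z$. Put
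\[
z_{\min}=\min_{k\in S}z_k,\qquad \omega^\pm(a,\tau)=z_{\min}/z^{m^\pm}.
\]
These functions have two properties.
\begin{itemize}
\item[(Z1)] $\log\omega^\pm$ is a Lipschitz function of $(\log a,\log\tau)$.
\item[(Z2)] $\omega^+$ is nonincreasing in $\tau$ and tends to $0$ as $\tau\to\infty$, while $\omega^-$ is nondecreasing and tends to $0$ as $\tau\to0$.
\end{itemize}
The first holds because $\log z$ is continuous and piecewise linear in $(\log a,\log\tau)$, with finitely many pieces. For the second, if $\tau\leq a^m$ then $z^{m^+}$ is constant and $z_{\min}$ is nonincreasing. If $\tau>a^m$, then $\ell$ increases to infinity with $\tau$, we have $z_{\min}=\min(\ell,\min_{S^-}a_k)$, and $z^{m^+}/\ell$ is nondecreasing. The case of $\omega^-$ is symmetric.

The \emph{experiment} $(m,\tau)$ uses two independent tables $f',f''$, each made of independent Poisson counts with mean vector $\lambda_h>0$ in layer $h$. In layer $h$, compute $z=z(\one+f'_h,\tau)$ and prepare $r=2\lfloor z_{\min}\rfloor$ boxes. Independently, each observation of $f''_h$ in a cell $k\in S$ goes to any given box with probability $1/(2z_k)$. Observations sent to no box are discarded. A box is a \emph{coin} if its table of counts is $m^+$ (heads) or $m^-$ (tails).

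Given $f'$, the boxes contain independent Poisson tables with means $\mu_k=\lambda_{hk}/(2z_k)$, $k\in S$. So a box shows heads or tails with probabilities
\begin{equation}\label{box}
e^{-|\mu|}\mu^{m^\pm}/m^\pm!\,.
\end{equation}
Since $\mu^m=\lambda_h^m/\tau$, a coin of layer $h$ shows heads with probability
\[
\pi_h=\pi(\lambda_h^m),\qquad\text{where}\quad \pi(\psi)=\frac{\kappa\psi}{\kappa\psi+\tau}.
\]
Notice that $\pi_h$ does not depend on $f'$.

Suppose that layer $h$ has $k_h$ coins, with outcomes $\xi_{hi}\in\{0,1\}$, where $1$ means heads. Let $k=\sum k_h$ and $Y=\sum\xi_{hi}$. For $p\in[0,1]$ define
\[
Q(p)=\sum_{h:\,k_h\geq2}\frac1{k_h}\sum_{i\neq i'}(\xi_{hi}-p)(\xi_{hi'}-p),\qquad T(p)=\frac{(Y-kp)^2}{k}+Q(p).
\]

\subsection{The test}

Let $R=\sqrt{\min(H,N)}$ and $\Sigma=C_1R$. The constants $C_0,C_1\geq1$ will be chosen later, in this order.

\begin{enumerate}
\item Order the observations at random and cut off $5|\mathcal B|$ consecutive subsamples, whose sizes are independent Poisson variables of mean $n=N/(10|\mathcal B|)$. If there are not enough observations, accept. Five subsamples are reserved for each move.

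\item For each $m\in\mathcal B$, let $f^0$ be the table of its first subsample, and put
\[
\hat u^\pm(\tau)=\sum_h\omega^\pm(\one+f^0_h,\tau)\,(f^0_h)_{m^\pm},\qquad
J^\pm=\{\tau:\hat u^\pm(\tau)\geq\max(\hat u^\mp(\tau),\Sigma)\}.
\]
By (Z2), $J^+$ is empty or of the form $(0,\tau^+]$, and $J^-$ is empty or of the form $[\tau^-,\infty)$. With the other four subsamples, run the experiments $(m,\tau^+)$ and $(m,\tau^-)$ whenever they are defined.

\item Index by $j$ the experiments $(m_j,\tau_j)$ that produced a coin. Let experiment $j$ have $k^{(j)}$ coins and $Y^{(j)}$ heads, and mark its other quantities in the same way. Put
\[
Z=\big(Y^{(j)},\,k^{(j)}-Y^{(j)}\big)_j,\qquad o=\big(\kappa^{(j)}/\tau_j,\,1\big)_j .
\]
Let $D$ be the model matrix for which $D^tZ$ consists of the numbers $k^{(j)}$ and the vector $B^t\sum_jY^{(j)}m_j$. By (F2), take $\hat Z$ in the closure of $\exp(\log o+\im D)$ with $D^t\hat Z=D^tZ$, and write $\hat Z=\big(k^{(j)}\hat p_j,\,k^{(j)}(1-\hat p_j)\big)_j$.

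\item Reject if $T^{(j)}(\hat p_j)>C_0R$ for some $j$.
\end{enumerate}

Step (3) is a logistic regression, and $D$ belongs to a finite list of matrices which does not depend on $H$ or $N$. By construction,
\begin{equation}\label{limit}
(\hat p_j)_j\ \text{ is a limit of vectors }\ \big(\pi^{(j)}(e^{\beta\cdot m_j})\big)_j,\quad\beta\in\im B.
\end{equation}
For the analysis we extend the sample to an infinite sequence. The subsamples then give independent Poisson tables with $\lambda_h=nP_h$. They use more than $N$ observations with probability at most $2/N$.

\begin{lemma}\label{level}
There is $C_0$, independent of $C_1$, for which the test is exact.
\end{lemma}

\begin{proof}
We may compute conditional probabilities under the uniform distribution $P$, so that $\lambda_h^m=1$. Condition on all the counts except the faces of the coins. These are the tables $f^0$ and $f'$, the discarded and unused observations, the contents of the other boxes, and the set of boxes which are coins. As $|m^+|=|m^-|$, this information determines whether the test stops in step (1), and we may assume that it does not.

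The faces are then independent, with odds $\kappa^{(j)}/\tau_j$ in experiment $j$. Turning a coin from tails to heads adds $m_j$ to one layer. Hence conditioning further on the sufficient statistic of $M(A,B)$ amounts to fixing $D^tZ$. After this conditioning, $\hat Z$ is constant and $\Pr(Z)\propto o^Z/Z!$ on a fiber of $D$. Given $Z$, the coins of each experiment are exchangeable.

We first bound $Z-\hat Z$. Let $g$ be a circuit of $D$, let $w$ be a cell with $g_w>0$, and let $i\geq1$ be an integer. Suppose that $ig\sqsubseteq Z-\hat Z$. Then $Z-ig$ belongs to the fiber, and $\hat Z$ is positive on the support of $g^-$. Since $(\hat Z/o)^{g^+}=(\hat Z/o)^{g^-}$, it is also positive on the support of $g^+$. Moreover $Z-ig$ is at least $\hat Z$ where $g>0$, and at most $\hat Z$ where $g<0$. Therefore
\[
\frac{\Pr(Z-ig)}{\Pr(Z)}=o^{-ig}\frac{(Z)_{ig^+}}{(Z-ig)_{ig^-}}\geq(\hat Z/o)^{ig}\prod_{l=1}^i\Big(1+\frac l{\hat Z_w}\Big)\geq\frac{i^2}{2\hat Z_w}.
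\]
The map $Z\mapsto Z-ig$ is injective, so
\[
\Pr(ig\sqsubseteq Z-\hat Z)\leq2\hat Z_w/i^2 .
\]
If $g$ involves experiment $j$, then $g$ is positive at one of its two cells, and there $\hat Z_w\leq k^{(j)}$. Take $i=\lceil C\sqrt{k^{(j)}}\rceil$ and a union bound over $g$ and $j$. By (F3), with probability at least $1-\alpha/2$,
\begin{equation}\label{pooled}
|Y^{(j)}-k^{(j)}\hat p_j|\leq C\sqrt{k^{(j)}}\qquad\text{for all }j.
\end{equation}

Now fix $Z$ satisfying \eqref{pooled}, and an experiment with $k$ coins. Let $\zeta_1,\dots,\zeta_k$ be their outcomes minus $\hat p_j$. These variables are exchangeable, with $|\zeta_i|\leq1$ and $|\sum\zeta_i|\leq C\sqrt k$. Expanding in power sums shows that $\sum\zeta_a^2\zeta_b\zeta_c$ and $\sum\zeta_a\zeta_b\zeta_c\zeta_e$, taken over distinct indices, are $O(k^2)$. Thus, whenever the indices exist,
\[
|\E\,\zeta_1^2\zeta_2\zeta_3|\leq C/k,\qquad|\E\,\zeta_1\zeta_2\zeta_3\zeta_4|\leq C/k^2 .
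\]
We have $Q(\hat p_j)=\sum_{a\neq b}q_{ab}\zeta_a\zeta_b$, where $(q_{ab})$ is symmetric and nonnegative, has row sums at most $1$, and satisfies $\sum q_{ab}^2\leq R^2$. Hence $\E\,Q(\hat p_j)^2\leq2R^2+C$. Chebyshev's inequality and \eqref{pooled} complete the proof.
\end{proof}

\begin{remark}
The constant $C_0$ need not be computed. The conditional distribution in this proof can be sampled directly, by listing the at most $(N+1)^{2|\mathcal B|}$ values of $Z$ and then permuting the coins. The resulting conditional $p$-value of $\max_jT^{(j)}(\hat p_j)$ is at most $\alpha$ whenever our test rejects.
\end{remark}

\subsection{Power}

Fix $m\in\mathcal B$ again, and define the deterministic quantities
\[
u_h^\pm(\tau)=\omega^\pm(\one+\lambda_h,\tau)\lambda_h^{m^\pm},\quad u^\pm=\sum_hu_h^\pm,\quad u_h=u_h^++u_h^-,\quad v_h=\min(u_h,u_h^2).
\]
They describe the sizes of the numbers of heads and tails, and of $W_h=\max(k_h-1,0)$. The evidence against a common odds ratio $\psi$ is measured by
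\[
G(\psi)=\sum_hv_h(\psi)\left(\frac{\lambda_h^m-\psi}{\lambda_h^m+\psi}\right)^2\leq u^+(\psi)+u^-(\psi).
\]

\begin{lemma}\label{signal}
If $\sum_h|x_m(\lambda_h,\psi)|\geq n\delta$, then $G(\psi)\geq c\min\{H(n\delta/H)^{2d},\,n\delta^2\}$.
\end{lemma}

\begin{proof}
Consider one layer, and write $\lambda=\lambda_h$ and $x=x_m(\lambda,\psi)$. We show that its term in $G(\psi)$ is at least $c\min(x^{2d},x^2/|\lambda|)$. By the symmetry $(m,\psi)\mapsto(-m,1/\psi)$ we may assume $x>0$. Put $y=\lambda-xm$, so that $y^m=\psi$, and let
\[
\sigma=\min\Big(\min_{k\in S^+}\lambda_k,\ \min_{k\in S^-}y_k\Big),\qquad x\leq\sigma\leq|\lambda|.
\]
The ratio $\psi/\lambda^m$ is a product of the factors $y_k/\lambda_k$ for $k\in S^+$ and $\lambda_k/y_k$ for $k\in S^-$, with multiplicities. All are at most $1$, and one is at most $1-x/\sigma$. Hence
\begin{equation}\label{gap}
\frac{\lambda^m-\psi}{\lambda^m+\psi}\geq\frac x{2\sigma}.
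\end{equation}

Let $z=z(\one+\lambda,\psi)$. We have $z^{m^-}=z^{m^+}/\psi\geq y^{m^+}/\psi=y^{m^-}$, so $z_k\geq y_k\geq\lambda_k+x$ for some $k\in S^-$. If $x>1$, this coordinate has been raised, and the level $\ell$ is at least $x$. If $x\leq1$, all coordinates of $z$ are at least $x$ anyway. In both cases $z_k\geq\max(\lambda_k,x)\geq y_k/(d+1)$ for every $k\in S^-$. It follows that $z_{\min}\geq\max(1,\sigma/(d+1))$.

Next,
\[
(\lambda/z)^{m^+}\geq\Big(\frac\sigma{1+\sigma}\Big)^d .
\]
This is clear if $z=\one+\lambda$ on $S^+$. Otherwise $z=\one+\lambda\leq\one+y$ on $S^-$, and we use $\lambda^{m^+}/z^{m^+}\geq y^{m^+}/z^{m^+}=y^{m^-}/z^{m^-}$.

Together these bounds give $u_h^+(\psi)\geq c\min(\sigma,\sigma^d)$. By \eqref{gap}, the term of the layer is at least $cx^2/\sigma\geq cx^2/|\lambda|$ if $\sigma\geq1$, and at least $c\sigma^{2d-2}x^2\geq cx^{2d}$ if $\sigma<1$.

Finally, split the layers according to which expression gives the minimum. In one of the two groups the absolute displacements add up to at least $n\delta/2$. Apply Jensen's inequality to $\sum x^{2d}$, or the Cauchy--Schwarz inequality to $\sum x^2/|\lambda|$ with $\sum_h|\lambda_h|=n$.
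\end{proof}

\begin{lemma}\label{random}
For every $\eta>0$ there are $c,C>0$ with the following property. For fixed $\tau>0$ and fixed weights $g_h\in[0,1]$, each of these statements holds with probability at least $1-\eta$, where {\rm(b)--(d)} refer to the experiment $(m,\tau)$:
\begin{itemize}
\item[(a)] $cu^\pm(\tau)-C\leq\hat u^\pm(\tau)\leq Cu^\pm(\tau)$;
\item[(b)] the same bounds hold with the numbers of heads and tails in place of $\hat u^+$ and $\hat u^-$;
\item[(c)] $\sum_hg_hW_h\geq c\sum_hg_hv_h(\tau)-C$;
\item[(d)] $Q(p)\geq\frac12V(p)-CR$ for all $p$, where $V(p)=\sum_hW_h(\pi_h-p)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
For a Poisson table $f_h$ with mean $\lambda_h$, let $\Lambda_h$ be the largest of the ratios $(1+f_{hk})/(1+\lambda_{hk})$, $k\in S$, and their reciprocals. Each moment of $\Lambda_h$ is bounded uniformly in $\lambda_h$. By (Z1), $\omega^\pm(\one+f_h,\tau)$ and $\omega^\pm(\one+\lambda_h,\tau)$ differ by a factor at most $\Lambda_h^C$. Let $\eta'$ be a small multiple of $\eta$. Choose a large $L$ such that $\Pr(\Lambda_h>L)\leq\eta'$, and such that $\Pr(f_h\not\geq m^+)\leq\eta'$ whenever $\min_{S^+}\lambda_{hk}\geq L$.

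(a) Take $f=f^0$. By symmetry we treat the sign $+$. The Poisson identity $\E[(f_h)_{m^+}\phi(f_h)]=\lambda_h^{m^+}\E\,\phi(f_h+m^+)$ gives $\E\,\hat u^+\leq Cu^+$, and Markov's inequality gives the upper bound.

For the lower bound, let $E_h=\{f_h\geq m^+,\ \Lambda_h\leq L\}$ and
\[
b_h=\omega^+(\one+\lambda_h,\tau)(\one+\lambda_h)^{m^+}\leq1+\min_{k\in S^+}\lambda_{hk}.
\]
Then $\hat u^+\geq c\,\Xi$, where $\Xi=\sum b_h1_{E_h}$. Also $\Pr(E_h)\geq c\lambda_h^{m^+}/(\one+\lambda_h)^{m^+}$. This is checked cell by cell, using the value $f_{hk}=m^+_k$ for bounded means and Chebyshev's inequality for large means. Thus $\E\,\Xi\geq cu^+$. For each $h$, either $\Pr(E_h)\geq1-2\eta'$ or $b_h\leq1+L$. So
\[
\Var\Xi\leq4\eta'(\E\,\Xi)^2+(1+L)\E\,\Xi,
\]
and Chebyshev's inequality gives the lower bound.

(b), (c) Now take $f=f'$. Since $|\mu|\leq K\Lambda_h$ in \eqref{box}, the conditional mean of the number of heads in layer $h$ is at most $C\Lambda_h^Cu_h^+$, and it is at least $cu_h^+$ when $\Lambda_h\leq L$. The same holds for tails. This gives the upper bounds in (b).

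Given $f'$, the variable $k_h$ is binomial with at least two trials. Let $s$ be its mean. If $s\leq2$, then $\E W_h\geq s^2/12$ and $\E W_h^2\leq s^2$. If $s\geq2$, then $\E W_h\geq s/2$ and $\Var W_h\leq s$. Hence the conditional mean of $W_h$ is at least $cv_h$ when $\Lambda_h\leq L$. Moreover, each random sum in (b) and (c) has conditional variance at most $12$ times its conditional mean.

By Markov's inequality, with probability at least $1-2\eta'$ the layers with $\Lambda_h\leq L$ carry at least half of any given sum of nonnegative numbers. Apply this to $\sum u_h^\pm$ and $\sum g_hv_h$, and then use Chebyshev's inequality conditionally on $f'$.

(d) Condition on the numbers $k_h$, and consider only the layers with $k_h\geq2$. Centering the coins at $\pi_h$ gives
\[
Q(p)=Q_0+2\langle a(p),\zeta\rangle+V(p),
\]
where $Q_0=\sum_hk_h^{-1}\sum_{i\ne i'}(\xi_{hi}-\pi_h)(\xi_{hi'}-\pi_h)$ and
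\[
a(p)_h=\sqrt{W_h}\,(\pi_h-p),\qquad\zeta_h=\frac{\sqrt{W_h}}{k_h}\sum_i(\xi_{hi}-\pi_h).
\]
The layers contribute independent centered terms of variance at most $1$ to $Q_0$, and their expected number is at most $\min(H,n)$. So $\E Q_0^2\leq R^2$. All vectors $a(p)$ lie in a subspace of dimension at most $2$; let $\Pi$ be the orthogonal projection onto it. The $\zeta_h$ are independent and centered with variance at most $1$, so $\E\|\Pi\zeta\|_2^2\leq2$. Since $\|a(p)\|_2^2=V(p)$, we have $2|\langle a(p),\zeta\rangle|\leq V(p)/2+2\|\Pi\zeta\|_2^2$ for all $p$. The claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Take $C_0$ from Lemma \ref{level}, and use Lemma \ref{random} with $\eta=\alpha/(40|\mathcal B|)$. The constants $c,C,C_2,c_2,c_3,c_4,C_3$ below do not depend on $C_1$. Fix $m\in\mathcal B$.

\emph{The choice of $\tau^\pm$.} There are $C_2\geq1$ and $c_2>0$ such that, with probability at least $1-4\eta$:
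\begin{itemize}
\item[(i)] every $\tau$ with $u^+(\tau)+u^-(\tau)\geq C_2\Sigma$ belongs to $J^+\cup J^-$;
\item[(ii)] every $\tau\in J^\pm$ satisfies $u^\pm(\tau)\geq c_2\max(u^\mp(\tau),\Sigma)$.
\end{itemize}
Indeed, by Lemma \ref{random}(a), the event $\{\hat u^+(\tau)<\Sigma\}$ has probability at most $\eta$ for each $\tau$ with $u^+(\tau)\geq C_2\Sigma/2$. By (Z2) these events are nested, so their union has probability at most $\eta$ as well. Together with the symmetric statement this gives (i). Similarly, $\{\tau\in J^+\}$ has probability at most $\eta$ for each $\tau$ violating the corresponding inequality in (ii), and these events are nested. The same holds for $J^-$.

\emph{Rejection of one odds ratio.} Fix $f^0$ satisfying (i) and (ii). Call $\psi$ \emph{bad} if $G(\psi)\geq C_2\Sigma$. By (i), every bad $\psi$ lies in $J^+\cup J^-$. Suppose that $J^+$ is nonempty, and consider the experiment with $\tau=\tau^+$. We claim that, for $C_1$ large, with probability at least $1-4\eta$ it produces a coin and
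\begin{equation}\label{reject}
T(\pi(\psi))\geq2C_0R\qquad\text{for all bad }\psi\leq\tau .
\end{equation}

By (ii) and Lemma \ref{random}(b), once $C_1$ is large we have $k\geq c_3\Sigma$ and $Y/k\geq2c_3$ for some $c_3>0$. Let $C_3=\max(1,\kappa/c_3)$. If $\psi\leq\tau/C_3$, then $\pi(\psi)\leq c_3$, and Lemma \ref{random}(d) gives
\[
T(\pi(\psi))\geq c_3^3\Sigma-CR.
\]

Suppose instead that $\psi$ is bad and $\tau/C_3\leq\psi\leq\tau$. Then $v_h(\tau)\geq cv_h(\psi)$ by (Z1), and
\[
|\pi_h-\pi(\psi)|=\frac{\kappa\tau|\lambda_h^m-\psi|}{(\kappa\lambda_h^m+\tau)(\kappa\psi+\tau)}\geq c\,\frac{|\lambda_h^m-\psi|}{\lambda_h^m+\psi}.
\]
So $p=\pi(\psi)$ satisfies $\sum_hv_h(\tau)(\pi_h-p)^2\geq2c_4\Sigma$ for some $c_4>0$. One of the two sums
\[
\sum_hv_h(\tau)(\pi_h-p)_+^2,\qquad\sum_hv_h(\tau)(p-\pi_h)_+^2
\]
is then at least $c_4\Sigma$. Let $p'$ be the largest point of $[0,1]$ at which the first sum is at least $c_4\Sigma$, and let $p''$ be the smallest such point for the second sum, when they exist. Apply Lemma \ref{random}(c) with $g_h=(\pi_h-p')_+^2$ and with $g_h=(p''-\pi_h)_+^2$. By monotonicity, $V(p)\geq c\Sigma-C$ for all $p\leq p'$ and all $p\geq p''$. Lemma \ref{random}(d) now gives $T(\pi(\psi))\geq c\Sigma-CR$, simultaneously for all these $\psi$.

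Since $\Sigma=C_1R$, a large $C_1$ yields \eqref{reject} in both cases. Exchanging heads and tails gives the same conclusion for the bad $\psi\in J^-$, with the experiment $(m,\tau^-)$.

\emph{Conclusion.} Let $\delta=\delta(P)$ and $N\geq C'N_d(H,\delta)$. The first term of \eqref{rate} makes $n\delta^2/\sqrt H$ large when $C'$ is large. The second term makes $H(n\delta/H)^{2d}$ a large multiple of $\sqrt H$ or of $\sqrt N$, according to which expression gives the minimum. By Lemma \ref{signal}, for $C'$ large and every $\beta\in\im B$ there is $m\in\mathcal B$ for which $e^{\beta\cdot m}$ is bad. Therefore, with probability at least $1-12|\mathcal B|\eta-2/N\geq1-\alpha$, the test passes step (1) and
\[
\max_jT^{(j)}\big(\pi^{(j)}(e^{\beta\cdot m_j})\big)\geq2C_0R\qquad\text{for all }\beta\in\im B.
\]
By \eqref{limit} and continuity, the test rejects.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm}]
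The power of a test is continuous in $P$, so it is enough to treat strictly positive $P$ with $\dist(P,M)\geq\eps/2$.

For $M_0$, let $\mathcal B$ be the set of circuits of the matrix $\one$, which have degree $1$. For $M_2$, and for $M_1$ under quasi-symmetry, take the circuits of $A$. For $M_1$ under quasi-independence, take the circuits of degree at most $3$. Apply Proposition \ref{error} to each layer and normalize the approximating table, which at most doubles the error. We get $\dist(P,M)\leq C\delta(P)$, and Proposition \ref{upper} gives (a), (b) and (c).

For (d), let $\mathcal B$ be a Markov basis of degree $d$. The layers for which $p_h=P_h/|P_h|$ is at distance at least $\eps/4$ from the base model have total mass at least $\eps/8$. By (F1) and compactness, each of them has $|p_h^{m^+}-p_h^{m^-}|\geq c(\eps)$ for some $m\in\mathcal B$. This binomial is Lipschitz on the simplex, so $|x_m(p_h,1)|\geq c'(\eps)$. Hence $\delta(P)\geq c''(\eps)>0$, and Proposition \ref{upper} applies.
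\end{proof}

\section{Lower bounds for arbitrary tests}\label{lower}

Let $M=M(A,B)$, and let $S_1\subset S$ be sets of cells. For a parameter vector $\vartheta$ and $z>0$, let $y(\vartheta,z)$ be obtained from $\exp(A\vartheta)$ by setting the entries outside $S$ to zero and multiplying those in $S_1$ by $z$.

\begin{definition}
The pair $(S,S_1)$ is a \emph{cut of order $d\geq1$} for $M$ if
\begin{itemize}
\item[(i)] the sums $\sum_{k\in S_1}m_k$, over the integer vectors $m$ supported in $S$ with $A^tm=0$, form the group $d\mathbb Z$;
\item[(ii)] $M$ contains every distribution whose layers have the form $y(\vartheta_h,1)$.
\end{itemize}
\end{definition}

Given such a cut, let $X_1$ be the set of probability vectors of the form $y(\vartheta,z)$, and let $X_0\subset X_1$ consist of those with $z=1$. Let $p^*\in X_0$ be uniform on $S$, and let $q\in X_1$ be proportional to $y(0,2)$.

\begin{lemma}\label{moments}
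There are finitely supported probability measures $\nu_0$ on $X_0$ and $\nu_1$ on $X_1$, with the same moments of degree less than $2d$, such that $\nu_1$ has atoms at $p^*$ and $q$.
\end{lemma}

\begin{proof}
Let $F$ be a form of degree $2d-1$ in the variables of $S$ which vanishes on $X_0$ and is nonnegative on $X_1$. Grouping the monomials by their sufficient statistic, write
\[
F(y(\vartheta,z))=\sum_be^{b\cdot\vartheta}\phi_b(z).
\]
For every $\vartheta$, this function and its derivative in $z$ vanish at $z=1$. The exponentials are linearly independent, so $\phi_b(1)=\phi_b'(1)=0$ for all $b$. By (i), the exponents of $z$ in $\phi_b$ are congruent modulo $d$. They lie between $0$ and $2d-1$, so $\phi_b$ has at most two terms. Such a polynomial with a double root at $1$ is zero. Thus $F$ vanishes on $X_1$.

In the dual of the space of these forms, consider the convex cone generated by the evaluations ${\rm ev}_p$ for $p\in X_1$, and by $-{\rm ev}_p$ for $p\in X_0$. We have shown that every linear functional which is nonnegative on this cone vanishes on it. Hence the cone is a linear subspace, and it contains $-{\rm ev}_q$. This gives a finite identity
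\[
{\rm ev}_q+\sum_ia_i\,{\rm ev}_{p_i}=\sum_jb_j\,{\rm ev}_{p'_j},\qquad a_i,b_j\geq0,\quad p_i\in X_1,\quad p'_j\in X_0.
\]
Add ${\rm ev}_{p^*}$ to both sides. On the simplex, every polynomial of degree less than $2d$ agrees with a form of degree $2d-1$. So the two sides have equal masses and equal moments, and it remains to normalize.
\end{proof}

\begin{proposition}\label{low}
If $M$ has a cut of order $d$, then $N^*(M,\eps)\geq cN_d(H,\eps)$ for all $H\geq2$ and $\eps\leq\eps_0$, where $c,\eps_0>0$ depend only on $A$ and the cut.
\end{proposition}

\begin{proof}
Take a move $m$ supported in $S$ with $\sum_{S_1}m_k=d$. The binomial
\[
\Phi(x,y)=x^{m^+}y^{m^-}-x^{m^-}y^{m^+}
\]
vanishes on every pair of layers of a distribution in $M$. It is homogeneous and locally Lipschitz. Hence, if $x,y$ are probability vectors, a pair of layers $(tx,ty)$ contributes at least $ct|\Phi(x,y)|$ to the distance from $M$. Contributions of disjoint pairs add up. Below, $L$ is a large constant, and $\eps_0$ is small in terms of $L$.

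\emph{The first term of \eqref{rate}.} We argue as in \cite{Pan}. Let $r=\lfloor H/2\rfloor$ and $\theta=L\eps$. Give mass $1/(2r)$ to each of $2r$ layers. Under the null hypothesis they are all proportional to $p^*$. Under the alternative, the $i$-th pair is proportional to $(p^*+s_i\theta m,\,p^*-s_i\theta m)$, with independent uniform signs $s_i$. As $\Phi(p^*+\theta m,p^*-\theta m)\geq c\theta$, these alternatives are at distance at least $\eps$ from $M$. Put $\gamma=\theta^2|S|\,\|m\|_2^2$. The chi-square divergence of the mixture from the null satisfies
\[
1+\chi^2=\E\Big(1+\frac\gamma r\sum_{i=1}^rs_i\Big)^N\leq\exp\Big(\frac{N^2\gamma^2}{2r}\Big).
\]
A test with both errors at most $1/4$ requires total variation distance at least $1/2$. This forces $N\geq c\sqrt H/\eps^2$.

\emph{The second term.} For bounded $H$ this term is at most a constant times the first, so let $H$ be large. Suppose that $N\geq1$ is at most $c_0$ times the minimum in \eqref{rate}, where $c_0$ is small in terms of $L$. Put
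\[
a=\min(N/H,1/2),\qquad t=LN\eps/H\leq1.
\]
As in \cite{CDKS}, we hide light layers among heavier ones. For $i=0,1$ define a prior as follows. Set $\lambda_H=20Np^*$. Independently for $h<H$, let $\lambda_h=p^*$ with probability $a$, and otherwise let $\lambda_h=tp$ with $p$ drawn from $\nu_i$. Put $P=\lambda/|\lambda|$.

For $i=0$ we have $P\in M$ by (ii). For $i=1$, with probability at least $0.9$ we have $|\lambda|\leq41N$, at least $cH$ layers equal to $tq$, and at least $cH$ layers equal to $tp^*$. Since $q^m=2^d$ and $(p^*)^m=1$, we have $\Phi(q,p^*)\ne0$. On this event $\dist(P,M)\geq cHt/N=cL\eps\geq\eps$.

Now observe independent Poisson counts with means $\lambda$. Given $\lambda$, with probability at least $0.9$ they contain at least $N$ observations, and $N$ of these chosen at random are independent draws from $P$. Apply to them a test with both errors at most $1/4$, accepting if there are too few. It rejects with probability at most $1/4$ under the first prior, and at least $0.9^2\cdot3/4>0.6$ under the second.

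On the other hand, for $h<H$ the counts of layer $h$ have the law
\[
Q_i(v)=a\,\frac{e^{-1}(p^*)^v}{v!}+(1-a)\frac{e^{-t}t^{|v|}}{v!}\int p^v\,d\nu_i(p),\qquad v\in\mathbb N^S.
\]
By Lemma \ref{moments}, $|Q_1(v)-Q_0(v)|\leq t^{2d}/v!$ for all $v$. Also $Q_0(v)\geq ae^{-1}K^{-|v|}/v!$. Therefore
\[
H\chi^2(Q_1,Q_0)\leq e^{1+K^2}\frac{Ht^{4d}}a\leq CL^{4d}\max\left\{\frac{(N\eps)^{4d}}{H^{4d-1}},\ \frac{N^{4d-1}\eps^{4d}}{H^{4d-2}}\right\}\leq CL^{4d}c_0^{4d-1}.
\]
The layers are independent. So for small $c_0$ the two laws of the whole table are within $0.1$ in total variation, which is a contradiction.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm}]
It remains to find cuts.

For $M_0=M(\one,A)$, let $S$ be the set of all cells and let $S_1$ be one cell. This is a cut of order $1$.

For $M_2$, take a circuit $m$ of degree $d=\cdeg A$. Let $S$ be its support and let $S_1$ be the support of $m^+$. The moves supported in $S$ are the nonzero integer multiples of $m$, which gives (i). For (ii), take $\beta_k=0$ on $S$ and let $\beta_k\to-\infty$ outside $S$.

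For $M_1$, let $A$ be unimodular and $d=\mdeg A$. Some fiber $\mathcal F$ of tables with total $d$ is not connected by the moves of degree less than $d$. Otherwise every move $m$ of degree $d$ could be replaced by a path of smaller moves from $m^-$ to $m^+$. Two distinct tables of $\mathcal F$ whose supports meet differ by a move of degree less than $d$. So tables in different components have disjoint supports. Let $S$ be the union of the supports of all tables in $\mathcal F$, and let $S_1$ be the union for one component. Each table of $\mathcal F$ has sum $0$ or $d$ over $S_1$, and both values occur.

Let $m$ be a move with $m^-$ supported in $S$. Let $v$ be a multiple of the sum of all tables in $\mathcal F$, so large that $v+m\geq0$. By (F4), $v+m$ is also a sum of tables in $\mathcal F$. Hence $\sum_{S_1}m_k\in d\mathbb Z$, which proves (i). It also follows that $m^+$ is supported in $S$. Applying this to $\pm m$, we see that for any move, $m^+$ is supported in $S$ if and only if $m^-$ is. So $y(\vartheta,1)$ satisfies all the equations in (F1), which proves (ii).

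Proposition \ref{low} now gives (a), (b) and (d), and it gives (c) by \eqref{degrees}.
\end{proof}

\section{Examples}\label{examples}

Tab.~\ref{tab} lists the exponents for three base models. The first entry of its last column concerns the hypothesis that $H$ tables of size $I\times J$ have the same odds ratios. By Theorem \ref{thm}(b), the optimal sample size for this hypothesis has order $N_{\min(I,J)}(H,\eps)$.

\begin{table}[htbp]
\caption{\label{tab}The exponent of $H$ in the optimal sample size, for fixed $\eps$.}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Base model & $M_0$ & $M_1$ & $M_2$\\
\hline
independence, $I\times J$ & $2/3$ & $6/7$ (see \cite{CDKS}) & $1-1/(4\min(I,J)-1)$\\
quasi-independence, $I\times I$ & $2/3$ & $10/11$ & $1-1/(4I-1)$\\
quasi-symmetry, $I\times I$ & $2/3$ & $1-1/(4I-1)$ & $1-1/(4I-1)$\\
\hline
\end{tabular}
\end{table}

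\subsection{Rater agreement}

Suppose that $H$ pairs of raters use a scale with five grades, as in the first application of \cite{BR}. Testing a single quasi-symmetric distribution for all pairs takes order $H^{2/3}$ observations. The same order holds for the nested test of $M_0$ within $M_1$ considered there. Indeed, in Proposition \ref{low} we may take both $S_1$ and $m$ on the diagonal, and then all the alternatives lie in $M_1$.

Testing that each pair has its own quasi-symmetric distribution takes order $H^{18/19}$ observations. Lemma \ref{moments} also has a consequence for designs with fixed layer totals. If each pair rates at most nine subjects, the two mixtures give identical distributions of the data. No test then has uniform power, however many pairs take part.

\subsection{Social mobility}

Consider $H$ mobility tables with four classes, as in the second application of \cite{BR}. Testing quasi-independence in every table takes order $H^{10/11}$ observations. Testing quasi-symmetry in every table, or testing that all tables have the same odds ratios, takes order $H^{14/15}$. With a finer classification the first exponent does not change, because loops of degree $3$ still form a Markov basis together with the basic moves. The other two exponents tend to $1$.

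\begin{thebibliography}{99}

\bibitem{AT} S. Aoki and A. Takemura, Markov chain Monte Carlo exact tests for incomplete two-way contingency tables, \emph{J. Stat. Comput. Simul.} 75 (2005), 787--812.

\bibitem{BR} C. Bocci and F. Rapallo, Exact tests to compare contingency tables under quasi-independence and quasi-symmetry, arXiv:1704.04926.

\bibitem{CDKS} C. L. Canonne, I. Diakonikolas, D. M. Kane and A. Stewart, Testing conditional independence of discrete distributions, \emph{Proc. STOC} (2018), arXiv:1711.11560.

\bibitem{CDVV} S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant, Optimal algorithms for testing closeness of discrete distributions, \emph{Proc. SODA} (2014).

\bibitem{DS} P. Diaconis and B. Sturmfels, Algebraic algorithms for sampling from conditional distributions, \emph{Ann. Statist.} 26 (1998), 363--397.

\bibitem{DK} I. Diakonikolas and D. M. Kane, A new approach for testing properties of discrete distributions, \emph{Proc. FOCS} (2016).

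\bibitem{GMS} D. Geiger, C. Meek and B. Sturmfels, On the toric algebra of graphical models, \emph{Ann. Statist.} 34 (2006), 1463--1492.

\bibitem{KNBW} I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman, Conditional independence testing for discrete distributions: beyond $\chi^2$- and $G$-tests, arXiv:2308.05373.

\bibitem{Lau} S. L. Lauritzen, \emph{Graphical Models}, Oxford University Press, 1996.

\bibitem{LS} K.-Y. Liang and S. G. Self, Tests for homogeneity of odds ratio when the data are sparse, \emph{Biometrika} 72 (1985), 353--358.

\bibitem{McC} A. McCormack, On the existence of unbiased hypothesis tests: an algebraic approach, arXiv:2506.08259.

\bibitem{Pan} L. Paninski, A coincidence-based test for uniformity given very sparsely sampled discrete data, \emph{IEEE Trans. Inform. Theory} 54 (2008), 4750--4755.

\bibitem{Roc} R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in \emph{Combinatorial Mathematics and its Applications}, University of North Carolina Press, 1969, 104--127.

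\bibitem{SS} F. Santos and B. Sturmfels, Higher Lawrence configurations, \emph{J. Combin. Theory Ser. A} 103 (2003), 151--164.

\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

\bibitem{Zelen} M. Zelen, The analysis of several $2\times2$ contingency tables, \emph{Biometrika} 58 (1971), 129--137.

\end{thebibliography}

\end{document}
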